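# The Space–Time Trade-off of Gapped Set Intersection Size Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen, Qin and Wang showed how to sketch integer sets so that the number of pairs at distance exactly δ, for any δ ≤ N given at query time, can be estimated with bottom-k accuracy. Their method stores $O(k\sqrt N)$ words per set and reads $O(k)$ words per query. We determine how far this can be improved by arbitrary, separately built sketches with adaptive queries. Our bounds assume a universe of size $U\ge kN$ and are tight up to factors polylogarithmic in $U$.

Suppose the number $T$ of words read lies between $k$ and $k\min\{k,N^{1/3}\}$, a polylogarithmic factor away from both ends. Then the optimal space $S$ satisfies

$$S^2T=\tilde\Theta(Nk^3).$$

Moreover, once $k$ and $N$ exceed a fixed power of $\log U$, the factor $\sqrt N$ is unavoidable at $T=O(k)$. The lower bound holds even if two servers holding the sketches may compute freely and pay only for communication. In contrast, the accuracy that Chen et al. prove for range gaps can be obtained without the factor $\sqrt N$.

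**Keywords:** Sketching; Gapped Set Intersection; Cell-Probe Lower Bounds

## 1. INTRODUCTION

Many queries over text and event logs ask how often one item occurs at a prescribed distance from another. Given position sets $A$ and $B$, the answer is the number of pairs $(a,b)\in A\times B$ with $b-a=\delta$. Chen, Qin and Wang [7] introduced the problem of estimating this number from sketches built before δ is known. Two costs matter.

- *Space.* An index keeps a sketch for every keyword.
- *Time.* An estimate is useful for query planning only if it is much cheaper than the query.

For a maximum gap $N$, the method of [7] keeps bottom-k sketches of about $2\sqrt N$ translates of each set. A query reads one of them per set. That paper shows that $\Omega(\sqrt N)$ translates are needed, but its argument does not apply to any other kind of sketch.

We show that their space bound is nearly optimal among all sketches with their query time, and we find the rate at which extra time buys space. Neither resource can be treated alone. Slower sketches can be polynomially smaller. On the other hand, two parties who know δ and hold the complete sets need only $\tilde O(k)$ bits of communication.

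Our main tool links the two resources. It takes any two short sketches of random sets and reproduces their joint distribution, with small error, from weakly correlated random bits. Weak correlation is expensive to detect, so a small sketch forces a slow query.

**Contributions.** The lower bounds below assume $U\ge kN$ and that $k,N$ exceed a fixed power of $\log U$.

- For $1\le\tau\le\min\{k,N\}/\mathrm{polylog}\,N$, a query needs $\Omega(k\tau)$ bits of communication or the sketches need $\tilde\Omega(k\sqrt{N/\tau})$ space (Theorem 2). This holds even for telling an empty intersection from one containing a $1/k$ fraction of the larger set.
- For $1\le\tau\le N^{1/3}$, we construct sketches with space $\tilde O(k\sqrt{N/\tau})$ and time $\tilde O(k\tau)$ (Theorem 1). Together with a simple sketch of size $\tilde O(k^2)$, these results give the trade-off (Corollary 1).
- For range gaps, two-level sampling meets the guarantee proved in [7] without the factor $\sqrt N$ (Proposition 2).

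**Organization of the paper.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the constructions and the lower bound. Section 5 applies the bound to keyword indexes, and Section 6 concludes.

## 2. RELATED WORKS

**Set intersection size estimation.** Bottom-k sketches are a standard solution at gap zero [4, 9]. Pagh, Stöckel and Woodruff [16] proved tight space bounds for that case. We know of no earlier space–time lower bound for arbitrary sketches with a query-time gap.

**Shifted data.** Crouch and McGregor [10] and Golan et al. [13] sketch Hamming distance under cyclic shifts. Their error is relative to the distance, whereas ours depends on the intersection. Bille et al. [5] study exact gapped queries on jointly preprocessed data.

**Sampling.** Our construction combines the translates of [7] with the threshold sampling of Daliri et al. [12], applied to Fourier coefficients. Alon and Pham [2] use a similar division to cover sumsets: they sample characters for popular differences and elements for rare ones. Two-level sampling is familiar from join size estimation [8].

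**Communication lower bounds.** The closest precedent for our simulation is the invariance principle of Canonne, Guruswami, Meka and Sudan [11]. It transfers strategies with no common influential variable to Gaussian inputs. Like [15], we replace one coordinate at a time. Our replacement also modifies the sketch, is exact except for one product term, and is paid for in mutual information. This gives the tight dependence on sketch length.

The auxiliary variable that decides which party may own an element comes from proofs for disjointness [3]. Lemma 4 is a hypercontractive inequality of the type studied in [1]. Lemma 6 is a direct-sum form of the Gap-Hamming bound of Chakrabarti and Regev [6], close to the information inequality of Hadar et al. [14]. We prove both lemmas in the forms we need.

## 3. PRELIMINARIES

### 3.1 Problem Definition

Sets are subsets of $\{0,\dots,U-1\}$, and $k,N\le U$. A word has $w=\Theta(\log U)$ bits. For $0\le\delta\le N$, write

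$$t=|\{(a,b)\in A\times B: b-a=\delta\}|,\qquad n=\max\{|A|,|B|\}.$$

A *scheme* consists of two encoders and a query algorithm, which share a random seed that is not charged as space. One encoder sees only $A$ and the other only $B$. Neither sees δ. A set that may play either role stores both sketches.

The *space* $S$ is the maximum sketch length in words. The *time* $T$ is the maximum number of words that a query reads. Reads may be adaptive, and computation is free. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log U$.

**DEFINITION 1.** A scheme is *k-accurate* if, for all $A,B,\delta$, its output satisfies $|\hat t-t|\le\frac12\sqrt{tn/k}$ with probability at least $2/3$.

It is a *k-tester* if it rejects when $t=0$ and accepts when $t\ge\max\{1,n/k\}$, each with probability at least $2/3$.

A k-accurate scheme gives a k-tester: accept when $\hat t>0$.

For the lower bound we allow more powerful queries. Two servers each hold one sketch, and both know δ and the seed. They exchange at most $C$ bits in any number of rounds, the last bit being the answer. A tester with time $T$ and space $S$ can be run with $C\le w\min\{T,S\}+1$.

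### 3.2 Bottom-k Sketch

The bottom-k intersection estimator is unbiased and has variance $O(tn/k)$ [4, 9]. After scaling $k$ by a constant, the method of [7] is therefore k-accurate with $S=O(k\sqrt N)$ and $T=O(k)$.

### 3.3 Notations

| Symbol | Meaning |
|---|---|
| $S$, $T$ | space and time, in words |
| $s_A$, $s_B$, $C$ | sketch lengths and communication, in bits |
| $\tau$ | factor by which the query cost exceeds $k$ |
| $I$, KL | mutual information and relative entropy, in nats |
| TV | total variation distance |

## 4. SPACE AND TIME FOR GAPPED SET INTERSECTION SIZE

### 4.1 Two Baseline Methods for Point Estimation

We use three conventions in the point constructions.

First, each set stores its size and one structure for every power of two $\bar n\le 2U$ that is at least its size. A query uses the structures with $n\le\bar n<2n$. Parameters may thus depend on $n$ up to a factor of two, at a cost of $O(\log U)$ in space.

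Second, we bound costs in expectation. Aborting at a large constant times the bound gives worst-case costs and adds an arbitrarily small constant to the error probability.

Third, coefficients are stored to $O(\log U)$ significant bits. With high probability all sampling thresholds exceed $U^{-O(1)}$. Rounding then changes the estimates by an arbitrarily small inverse polynomial, which the slack in our constants absorbs.

**LEMMA 1 (Frequency sample).** *For $X,Y\subseteq\mathbb Z_m$ and $\kappa>0$, there are sketches with at most $\kappa|X|$ and $\kappa|Y|$ expected entries. For every δ, they give an unbiased estimate of $|(X+\delta)\cap Y|$ with variance at most $(|X|+|Y|)/\kappa$.*

PROOF. Let $X_j=m^{-1/2}\sum_{x\in X}e^{2\pi ijx/m}$, and define $Y_j$ likewise. Then $\sum_j|X_j|^2=|X|$ and

$$|(X+\delta)\cap Y|=\sum_j \mathrm{Re}\big(X_j\overline{Y_j}\,e^{2\pi ij\delta/m}\big).$$

Draw shared independent thresholds $h_j$ uniformly from $[0,1]$. Store $(j,X_j)$ if $h_j\le\kappa|X_j|^2$, and likewise for $Y$. Sum the terms available in both sketches, dividing each by its inclusion probability $\min\{1,\kappa|X_j|^2,\kappa|Y_j|^2\}$. The terms are independent, and term $j$ has variance at most $(|X_j|^2+|Y_j|^2)/\kappa$. □

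**PROPOSITION 1.** *There is a k-accurate scheme with $S=O(k^2\log U)$ and $T=O(k^2)$.*

PROOF. Apply Lemma 1 with $m=2U$ and $\kappa=\Theta(k^2/n)$, so that the error is at most $n/(16k)$ with probability $0.9$. If the estimate is below $n/(8k)$, output zero. In that case $t\le n/(4k)$, so the error $t$ is permitted. Otherwise output the estimate. Then $t\ge n/(16k)$, and the permitted error is at least $n/(8k)$. □

The second method arranges a sample so that a query reads only the part it needs.

**LEMMA 2 (Aligned sample).** *Let $G=g_1g_2$ for positive integers $g_1,g_2$. The integers can be hashed into $G$ buckets, with $g_1$ designated left buckets and at most $2g_2$ designated right buckets, as follows. For each δ, the seed determines one left bucket and at most two right buckets such that:*

1. *if $a$ is in the chosen left bucket, then $a+\delta$ is in a chosen right bucket;*
2. *each chosen bucket contains any given integer with probability $1/G$, pairwise independently.*

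PROOF. Draw real numbers $\xi,\zeta$ independently and uniformly from $[0,G)$. Put $x$ in bucket $\lfloor\xi x+\zeta\rfloor\bmod G$. The left buckets are $0,\dots,g_1-1$. The right buckets are those congruent to 0 or 1 modulo $g_1$.

Let $d=\lfloor\xi\delta\rfloor$. Choose the left bucket $i$ with $g_1\mid i+d$, and the right buckets $i+d$ and $i+d+1$ modulo $G$. This gives (1).

The chosen indices depend only on ξ and δ. Subtracting one of them from ζ leaves it uniform modulo $G$ and independent of ξ. Also, $\xi(x-x')$ is uniform modulo $G$ for distinct integers $x,x'$. This gives (2). □

### 4.2 Improved Point Estimation

We cut the universe into blocks. Blocks with few matches use an aligned sample, and blocks with many matches use frequency samples. The threshold between them controls the trade-off.

**THEOREM 1.** *Let $1\le\tau\le N$, and let $g_A,g_B\ge\tau$ satisfy $g_Ag_B\ge N/\tau$. There is a k-accurate scheme with time $O(k\tau\log U)$ whose two sketches have $O(kg_A\log^2U)$ and $O(kg_B\log^2U)$ words. In particular, for $\tau\le N^{1/3}$, one can achieve*

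$$S=\tilde O\big(k\sqrt{N/\tau}\big),\qquad T=\tilde O(k\tau).$$

PROOF. Round $g_A,g_B$ up to powers of two. Choose a power of two $r=\Theta(k/n)$ with $rn\ge10^4k$. If $r\ge1$, store the sets in full. Otherwise put

$$A_b=A\cap[bN,(b+1)N),\qquad B_b=B\cap[bN,(b+2)N).$$

Let $t_b\le N$ count the matches between $A_b$ and $B_b$, so that $t=\sum_bt_b$. Reduction modulo $2N$ preserves $t_b$.

Let Λ be the power of two in $(N/(2\tau),N/\tau]$. The *levels* are the powers of two λ with $\Lambda\le\lambda\le N$. Set

$$p_\lambda=\min\{1,r\lambda\},\qquad G_\lambda=p_\lambda/r\le\lambda,\qquad \kappa_\lambda=\frac{300N}{\lambda G_\lambda}.$$

Each block receives an independent shared uniform number $\omega_b\in[0,1]$. It is *active at level λ* if $\omega_b\le p_\lambda$.

*The sketch.* For each level and each block active at it, store $O(\log U)$ independent frequency samples with parameter $\kappa_\lambda$. Entries carry their level, block and copy number, so empty samples take no space. The expected total is

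$$O(\log U)\sum_\lambda p_\lambda\kappa_\lambda n=O(\log U)\sum_\lambda kN/\lambda=O(k\tau\log U).$$

Next, factor $G_\Lambda=g_1g_2$ with $g_1\le g_A$ and $g_2\le g_B$, and apply Lemma 2. From the blocks active at level Λ, store the elements of $A$ in left buckets and those of $B$ in right buckets. Keep a pointer to each bucket. A bucket has expected size at most $2np_\Lambda/G_\Lambda=O(k)$.

A query reads all frequency samples and the chosen buckets. This proves the cost bounds.

*The estimator.* For the analysis, generate frequency samples for inactive blocks too. Each estimate at level λ has variance at most $\lambda G_\lambda/100\le\lambda^2/100$. Reserve one copy, and let $m_{b,\lambda}$ be the median of the others. With probability $0.99$, we have $|m_{b,\lambda}-t_b|\le\lambda/4$ for all $b,\lambda$. Condition on medians with this property.

Call $b$ *heavy* if $m_{b,\lambda}\ge\lambda$ at some level, and let $\lambda_b$ be the largest such level. Then $\frac34\lambda_b\le t_b\le\frac52\lambda_b$. The upper bound follows from the failed test at level $2\lambda_b$, or from $t_b\le N$ if there is no such level. Let $Z_b$ be the reserved estimate at level $\lambda_b$.

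For any other block, put $\lambda_b=\Lambda$, and note that $t_b\le\frac54\Lambda$. Let $Z_b$ be $G_\Lambda$ times the number of its matches whose first element is in the chosen left bucket.

The output is

$$\hat t=\sum_b \mathbf 1[\omega_b\le p_{\lambda_b}]\,Z_b/p_{\lambda_b}.$$

A block active at one level is active at all higher levels. The query can therefore identify and evaluate every contributing term.

The $Z_b$ are pairwise uncorrelated and independent of the $\omega_b$. They satisfy $\mathbf EZ_b=t_b$ and $\mathrm{Var}\,Z_b\le G_{\lambda_b}t_b$. Hence $\mathbf E\hat t=t$ and

$$\mathrm{Var}\,\hat t=\sum_b\left[\frac{\mathrm{Var}\,Z_b}{p_{\lambda_b}}+t_b^2\Big(\frac1{p_{\lambda_b}}-1\Big)\right]\le\sum_b\left[\frac{t_b}r+\frac{5t_b}{2r}\right]\le\frac{4t}r.$$

By Chebyshev's inequality, the error exceeds $\frac14\sqrt{tn/k}$ with probability below $0.01$. □

### 4.3 Asymptotic Optimality of the Trade-off

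**THEOREM 2.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $N\ge3$, $U\ge kN$ and*

$$1\le\tau\le c\min\{k/\ln^2N,\ N/\ln^3N\}.$$

*Every k-tester with sketches of $s_A$ and $s_B$ bits and communication $C$ satisfies*

$$C\ge c\,k\tau\qquad\text{or}\qquad s_As_B\ge\frac{c\,k^2N}{\tau\ln^3N}.$$

The proof occupies the rest of this subsection. Primes mark objects belonging to the second set.

#### 4.3.1 The Hard Instances

Put

$$\beta=\frac1{18\ln N},\quad \gamma=\frac{\beta^2}{64(1-2\beta)},\quad \rho=\frac\beta\tau,\quad\theta=\gamma\rho,\quad M=\Big\lfloor\frac{k\theta}{4\beta}\Big\rfloor.$$

For small enough $c$, the bound on τ ensures that

$$M\ge1,\qquad M=\Theta(k\beta^2/\tau),\qquad\theta=\Theta(\beta^3/\tau),\qquad\theta N\ge10^4.\tag{1}$$

For $\sigma\in\{0,\rho\}$, we define two sources of symbol pairs.

- $\mathrm{Old}_\sigma$ produces bits $(x,x')$, each with mean $\beta/2$, with $\Pr[x=x'=1]=\gamma\sigma$.
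- $\mathrm{New}_\sigma$ produces $((z,v),(z',v'))$. The bits $z,z'$ each have mean β and are never both 1. Independently of them, $v,v'$ are uniform signs with $\mathbf E[vv']=\sigma$.

In both sources, the marginals do not depend on σ.

Divide $[0,2NM)$, which fits in the universe, into $M$ blocks of length $2N$. Let $R_b$ be the first half of block $b$. Given $\delta\in[0,N)$, draw a pair $(x_{j-\delta},x'_j)$ independently for each $j\in[0,2NM)$. Set

$$A=\{i\in\textstyle\bigcup_bR_b:x_i=1\},\qquad B=\{j:x'_j=1\}.$$

In the instance $\mathrm{NO}(\delta)$, every pair comes from $\mathrm{Old}_0$. In $\mathrm{YES}(b,\delta)$, the pairs with $j-\delta\in R_b$ come from $\mathrm{Old}_\rho$ instead.

Under NO we have $t=0$. Under YES, Chebyshev's inequality and (1) show that, with probability at least $0.99$,

$$t\ge\theta N/2\qquad\text{and}\qquad n\le2\beta NM\le k\theta N/2.$$

The tester's acceptance probability is therefore at least $0.3$ higher under YES than under NO. Fix a seed for which this holds on average over uniform $b$ and δ.

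#### 4.3.2 Replacing One Coordinate

A *channel* maps each input to a distribution on a finite set of outputs. The next lemma converts a channel that reads an old symbol into one that reads a new symbol.

**LEMMA 3.** *To each pair of distributions $(P_0,P_1)$ one can assign distributions $Q_{z,v}$ on the same set and a number $\eta\in[0,1]$ such that:*

*(a) $\mathbf EQ_{z,v}=\mathbf EP_x$.*

*(b) If $u\sim P_x$ and $\tilde u\sim Q_{z,v}$, then $I(x;u)-I(z,v;\tilde u)\ge\beta\eta/8$.*

*(c) For any two pairs $(P_0,P_1)$ and $(P'_0,P'_1)$,*

$$\mathrm{TV}\big(\mathbf E_{\mathrm{Old}_\sigma}[P_x\otimes P'_{x'}],\ \mathbf E_{\mathrm{New}_\sigma}[Q_{z,v}\otimes Q'_{z',v'}]\big)\le2\gamma\sigma\eta\eta'.$$

PROOF. Sums run over outputs, and $0/0=0$. Let

$$D=P_1-P_0,\qquad\bar P=\frac{P_0+P_1}2,\qquad h=\sum\frac{D^2}{P_0+P_1},\qquad\eta=\sum(P_1-3P_0)_+.$$

Since $(P_1-3P_0)(P_0+P_1)=D^2-4P_0^2$, we have $\eta\le h$. Split $D=H+L$, where

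$$H=(P_1-3P_0)_+-\eta P_0,\qquad L=L_0+\eta P_0,\qquad L_0=\min\{P_1,3P_0\}-P_0.$$

Both $H$ and $L$ sum to zero. Moreover, $|L|\le3P_0$, $|H|\le2\bar P$ and $\sum|H|\le2\eta$. With $\varepsilon=\beta/(8(1-2\beta))$, define the distributions

$$Q_{0,v}=P_0+v\varepsilon L,\qquad Q_{1,v}=\bar P+vH/8.$$

*Proof of (a).* Generate $x$ from $z$ by taking $x=0$ when $z=0$ and a fair bit when $z=1$. Then $(z,u)$ and $(z,\tilde u)$ have the same law.

*Proof of (b).* Under this coupling, the difference in (b) equals $I(x;u\mid z)-I(v;\tilde u\mid z)$. If a fair sign selects between distributions $P\pm E$, its mutual information with the output is $\sum P\,\varphi(E/P)$, where

$$\varphi(y)=\tfrac12\big[(1+y)\ln(1+y)+(1-y)\ln(1-y)\big]\in[y^2/2,\ y^2].\tag{2}$$

Consequently $I(x;u\mid z)\ge\beta h/4$.

Next, $L_0^2/P_0\le4D^2/(P_0+P_1)$ at every output. Where $P_1\le3P_0$, this follows from $L_0=D$. Elsewhere $L_0=2P_0$ and $D^2\ge P_0(P_0+P_1)$. Since $\sum L_0=-\eta$, we obtain

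$$\sum\frac{L^2}{P_0}=\sum\frac{L_0^2}{P_0}-\eta^2\le4h,\qquad\sum\frac{H^2}{\bar P}\le2\sum|H|\le4h.$$

As $\varepsilon^2\le\beta/64$, equation (2) gives $I(v;\tilde u\mid z)\le4h(\varepsilon^2+\beta/64)\le\beta h/8$. The difference is thus at least $\beta h/8\ge\beta\eta/8$.

*Proof of (c).* Generating $x$ from $z$ and $x'$ from $z'$ as above yields $\mathrm{Old}_0$. So the two laws agree at $\sigma=0$. At general σ, the old law gains the term $\gamma\sigma D\otimes D'$. The new law gains

$$\sigma\Big[(1-2\beta)\varepsilon^2L\otimes L'+\frac{\beta\varepsilon}8\big(H\otimes L'+L\otimes H'\big)\Big]=\gamma\sigma\,[D\otimes D'-H\otimes H'],$$

because both coefficients equal γ. The difference is $\gamma\sigma H\otimes H'$, whose $\ell_1$ norm is at most $4\gamma\sigma\eta\eta'$. □

**EXAMPLE 1.** A channel that outputs its input bit has $\eta=1$. A channel with $P_1\le3P_0$ has $\eta=0$. If either side is of the second kind, the replacement is exact, whatever the other side does.

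#### 4.3.3 Replacing All Coordinates

When Lemma 3 is applied inside a sketch, η and η′ depend on the remaining coordinates and are therefore correlated. We chose β small to control this effect.

**LEMMA 4.** *Let $(X_j,X'_j)$ be finitely many independent pairs, each drawn from one of the old or new sources. For functions $f,g$ with values in $[0,1]$,*

$$\mathbf E[f(X)g(X')]\le e\,\big(\mathbf Ef\cdot\mathbf Eg+N^{-2}\big).$$

PROOF. Let $1/p=1-9\beta$. We first prove $\mathbf E[fg]\le\|f\|_p\|g\|_p$ for one pair and all nonnegative $f,g$. By scaling, assume $\mathbf Ef=\mathbf Eg=1$.

Each source has density at most $(1+\beta)/(1-\beta)\le1+3\beta$ with respect to the product $\pi\otimes\pi'$ of its marginals. It therefore equals $(1+3\beta)\pi\otimes\pi'-3\beta\nu$ for some coupling ν of π and π′. Hence

$$\mathbf E[fg]=1+3\beta\,\mathbf E_\nu[(f-1)(1-g)].$$

Pointwise, $(f-1)(1-g)\le3[(\sqrt f-1)^2+(\sqrt g-1)^2]$. By symmetry it suffices to check this for $\sqrt f=1+a$ and $\sqrt g=1-b$ with $a\ge0$ and $0\le b\le1$. The left side is then $a(a+2)b(2-b)\le a^2+4ab\le3(a^2+b^2)$.

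The inequality $f\ln f\ge2f-2\sqrt f$ gives $\mathbf E(\sqrt f-1)^2\le\mathbf E[f\ln f]$. Jensen's inequality, under the measure with density $f$, gives $9\beta\,\mathbf E[f\ln f]\le\ln\|f\|_p$. The same holds for $g$, so

$$\mathbf E[fg]\le1+\ln\|f\|_p+\ln\|g\|_p\le\|f\|_p\|g\|_p.$$

For several pairs, apply this to the last pair and then apply induction to the resulting conditional norms.

Finally, let $f,g$ take values in $[0,1]$, and put $y=\mathbf Ef\,\mathbf Eg+N^{-2}$. Then $\|f\|_p\|g\|_p\le y^{1-9\beta}\le N^{18\beta}y=ey$. □

The *new instances* are obtained from NO and YES by using $\mathrm{New}_\sigma$ in place of $\mathrm{Old}_\sigma$ at every pair.

**LEMMA 5 (Simulation).** *There are two channels, one for each side's new symbols, and nonnegative numbers $\bar\eta_i,\bar\eta'_j$, none depending on $b$ or δ, with the following properties. First,*

$$\sum_i\bar\eta_i\le6s_A/\beta,\qquad\sum_j\bar\eta'_j\le6s_B/\beta.\tag{3}$$

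*Second, on the new $\mathrm{NO}(\delta)$ instance, the outputs have exactly the joint law of the two sketches on the old instance. For $\mathrm{YES}(b,\delta)$, the TV distance between these laws is at most*

$$2e\theta\sum_{i\in R_b}\big(\bar\eta_i\bar\eta'_{i+\delta}+N^{-2}\big).\tag{4}$$

PROOF. View the first encoder as a channel, and convert its positions in increasing order. On reaching position $i$, the current channel reads new symbols before $i$ and old symbols from $i$ onward. Call the symbols at positions other than $i$ the *context* $X$. For each value of $X$, apply Lemma 3 to position $i$. This defines the next channel and a number $\eta_i(X)$. Put $\bar\eta_i=\mathbf E\eta_i(X)$.

The symbols of one side are independent, and their marginals are the same in all instances. Thus nothing here depends on $b$ or δ. Positions outside $\bigcup_bR_b$ are ignored by the encoder, and converting them changes nothing.

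Consider the mutual information between the channel's entire input and its output. Initially it is at most $s_A\ln2$. By Lemma 3(a), a conversion preserves the joint law of context and output. By the chain rule and Lemma 3(b), it lowers the information by at least $\beta\bar\eta_i/8$. Information is nonnegative and $8\ln2<6$, which gives the first bound in (3). Treat the second encoder in the same way.

Now fix an instance. Translation by δ preserves the order of positions, so the two conversions can be carried out together. Step $j$ converts position $j-\delta$ of the first channel and position $j$ of the second, and changes the source of pair $j$ from old to new.

Pair $j$ is independent of the two contexts. Conditioning on them and applying Lemma 3(c), the step changes the joint output law by at most $2\gamma\sigma\,\mathbf E[\eta_{j-\delta}(X)\eta'_j(X')]$. This is zero when $\sigma=0$. For the other pairs $\gamma\sigma=\theta$, and Lemma 4 applies to $X,X'$. Summing over the steps gives (4). □

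#### 4.3.4 Detecting a Weakly Correlated Block

**LEMMA 6.** *Two players hold sign vectors $v,v'$. Let $J_1,\dots,J_M$ be disjoint index sets, and let $0\le\rho\le1/5$. Under $\mathsf P_0$, all signs are independent and uniform. Under $\mathsf P_b$, the pairs $(v_j,v'_j)$ with $j\in J_b$ instead have correlation ρ. Every randomized protocol with $C$ bits of communication satisfies*

$$\frac1M\sum_b|\mathsf P_b(\mathrm{accept})-\mathsf P_0(\mathrm{accept})|\le\rho\sqrt{C/M}.$$

PROOF. By averaging, we may fix all coins. Fix a transcript π, and let $\mathbf E_\pi$ denote expectation under $\mathsf P_0$ given π. The inputs producing π form a rectangle, so $v$ and $v'$ remain independent. Define

$$m_j=\mathbf E_\pi[v_j\mid v_{<j}],\qquad m'_j=\mathbf E_\pi[v'_j\mid v'_{>j}],\qquad\Delta_j=(v_j-m_j)(v'_j-m'_j).$$

If ψ is a function of $(v_{\le j},v'_{\ge j})$, then

$$\mathbf E_\pi\Big[\psi\prod_{i\in K}\Delta_i\Big]=0\quad\text{unless }K\subseteq\{j\}.\tag{5}$$

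Indeed, if $i=\max K>j$, condition on $v'$ and $v_{<i}$. Only the factor $v_i-m_i$ remains random, and it has mean zero. The case $\min K<j$ is symmetric.

Let $W=\prod_{j\in J_b}(1+\rho\Delta_j)$. It is positive because $|\Delta_j|\le4$, and (5) gives $\mathbf E_\pi W=1$. Apply Jensen's inequality under the density $W$, and then (5):

$$\ln\frac{\mathsf P_b(\pi)}{\mathsf P_0(\pi)}=\ln\mathbf E_\pi\prod_{j\in J_b}(1+\rho v_jv'_j)\ge\sum_{j\in J_b}\mathbf E_\pi\left[(1+\rho\Delta_j)\ln\frac{1+\rho v_jv'_j}{1+\rho\Delta_j}\right].$$

For positive $y,y'$, we have $y\ln(y'/y)\ge(y'-y)-(y'-y)^2/y'$. Also, $v_jv'_j-\Delta_j=m_jv'_j+(v_j-m_j)m'_j$, and these two summands are orthogonal. Term $j$ is therefore at least

$$\rho\,\mathbf E_\pi[v_jv'_j]-\frac{\rho^2}{1-\rho}\,\mathbf E_\pi\big[m_j^2+m_j'^2\big].$$

Now average over $\pi\sim\mathsf P_0$, which makes the first term vanish. By (2), a sign with mean $m$ has entropy at most $\ln2-m^2/2$. The chain rule, applied forward to $v$ and backward to $v'$, gives

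$$\sum_j\mathbf E\big[m_j^2+m_j'^2\big]\le2I(v,v';\pi)\le2C\ln2.$$

Since the $J_b$ are disjoint, the transcript laws satisfy $\sum_b\mathrm{KL}(\mathsf P_0\|\mathsf P_b)\le2\rho^2C$. Pinsker's inequality and concavity of the square root finish the proof. □

#### 4.3.5 Completing the Bound

PROOF OF THEOREM 2. Fix δ. Players holding $v,v'$ can draw all pairs $(z,z')$ with public coins, apply the channels of Lemma 5 privately, and run the query protocol on the outputs. Apply Lemma 6 with $J_b=R_b+\delta$. The average difference in acceptance probability on the new instances is at most $\rho\sqrt{C/M}$.

It remains to average the simulation error. Let $\Sigma_b$ and $\Sigma'_b$ be the sums of $\bar\eta_i$ and $\bar\eta'_j$ over block $b$. Each pair of positions is aligned by at most one δ. By (4), the error for block $b$, averaged over δ, is at most

$$\min\Big\{1,\ \frac{2e\theta}N\big(\Sigma_b\Sigma'_b+1\big)\Big\}\le\sqrt{\frac{2e\theta}N}\,\Big(\sqrt{\Sigma_b\Sigma'_b}+1\Big).$$

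Average over $b$ using Cauchy–Schwarz and (3). By our choice of seed,

$$0.3\le\rho\sqrt{\frac CM}+\sqrt{\frac{2e\theta}N}\cdot\frac{6\sqrt{s_As_B}}{\beta M}+\sqrt{\frac{2e\theta}N}.$$

The last term is below $0.1$, so one of the other two is at least $0.1$. By (1), either

$$C=\Omega(M/\rho^2)=\Omega(k\tau)\qquad\text{or}\qquad s_As_B=\Omega(\beta^2M^2N/\theta)=\Omega(\beta^3k^2N/\tau).$$

The implied constants are absolute, so a small enough $c$ proves the theorem. □

**COROLLARY 1.** *Let $N\ge3$, and let $U\ge kN$ be sufficiently large. Put $\ell=\log^5U$ and $K=k\min\{k,N^{1/3}\}$. Let $S^*(T)$ be the least space of a k-accurate scheme with time at most $T$.*

*(a) If $k,N\ge\ell$ and $T=O(k)$, then $S^*(T)=\Omega(k\sqrt N/\log^3U)$.*

*(b) If $k\ell\le T\le K/\ell$, then $S^*(T)=\tilde\Theta\big(\sqrt{Nk^3/T}\big)$.*

*(c) If $T\ge K\ell$, then $S^*(T)=\tilde\Theta(K)$.*

PROOF. For the lower bounds in (a) and (b), we may assume $T\ge k$. The value $\tau=(Tw+2)/(ck)$ is admissible in Theorem 2 and excludes its first alternative. The second alternative, with $s_A=s_B=Sw$, gives both bounds. The upper bound in (b) is Theorem 1 with $\tau=T/(k\ell)$.

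The upper bound in (c) follows from Proposition 1, or from Theorem 1 with $\tau=N^{1/3}$. For the lower bound, take $\tau=c\min\{k,N^{1/3}\}/\ln^3N$ and $C\le Sw+1$. If $\tau\ge1$, each alternative of Theorem 2 gives $S=\tilde\Omega(K)$. Otherwise $K=\tilde O(k)$. A k-tester decides disjointness on a universe of size $k$, which requires $\Omega(k)$ bits of randomized communication [3]. □

**EXAMPLE 2.** Let $N=k^9$ and $U=k^{10}$. At the $O(k)$ query time of [7], the optimal space is $\tilde\Theta(k^{5.5})$. At time $k^2/\ell$ it is still $\tilde\Theta(k^5)$. At time $k^2\ell$ it is $\tilde\Theta(k^2)$. A polylogarithmic change in time thus causes a polynomial drop in space.

### 4.4 Range Estimation

Let μ count the pairs with $0\le b-a\le\delta$. For relative error ϵ, Theorem 3 of [7] prescribes $\Omega(\min\{n,\,nN/(\epsilon^2\mu)\})$ hash values in each of $\Theta(\sqrt N)$ sketches. One sample of that size is enough.

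**PROPOSITION 2.** *Given an upper bound $n$ on the set sizes, there are sketches of $O(k)$ expected words that give, for every $\delta\le N$, an unbiased estimate of μ with variance at most $5\mu nN/k$.*

PROOF. If $k\ge n$, store the sets. Otherwise let $r=k/n$, $p=\min\{1,rN\}$ and $q=r/p\ge1/N$. Use the blocks of Theorem 1. Keep each block with probability $p$, using shared coins. In a kept block, each side independently keeps each element with probability $q$. Count the surviving pairs within blocks and divide by $pq^2$. This estimate is unbiased.

Block $b$ has $\mu_b\le N(N+1)$ pairs, and each pair shares an element with at most $2N$ others. Given that the block is kept, its count divided by $q^2$ has variance at most $\mu_b/q^2+2N\mu_b/q\le3N\mu_b/q$. The total variance is thus at most

$$\sum_b\Big[\frac{3N\mu_b}{pq}+\mu_b^2\Big(\frac1p-1\Big)\Big]\le\frac{5N\mu}r.\qquad\square$$

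Taking $k=O(nN/(\epsilon^2\mu))$ gives relative error ϵ with constant probability. Medians of independent copies reduce the failure probability at the usual logarithmic cost.

## 5. APPLICATIONS

In a positional index, the lists of different keywords are disjoint. This does not make point estimation easier. The maps $a\mapsto2a$, $b\mapsto2b+1$ and $\delta\mapsto2\delta+1$ turn any instance into one with disjoint lists. They preserve $t$ and $n$, and change $N$ and $U$ by constant factors.

Theorem 2 therefore applies to per-keyword sketches used to plan phrase queries, one of the motivations of [7]. It also covers indexes distributed over servers, since local computation is free in the lower bound. Theorem 1 allows one keyword's sketch to shrink while the other grows, and Theorem 2 bounds the product of the two sizes.

## 6. CONCLUSIONS

For large universes, and $k,N$ above a polylogarithmic threshold, the point sketch of Chen, Qin and Wang has nearly optimal space among all sketches with its query time. It lies at one end of the curve $S^2T=\tilde\Theta(Nk^3)$, which continues until $T$ approaches $k\min\{k,N^{1/3}\}$. Their range guarantee needs no factor $\sqrt N$.

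These are worst-case results, and we have not evaluated the constructions experimentally. The exact logarithmic factors remain open, as does the shape of the transition near $T=k^2$.
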